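# The Optimal Distance for Self-Supervised Nearest Neighbor Classification in Multi-View Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised metric learning must fix a distance before the downstream label is known. In a multi-view factor model, Wang (2021) showed that the usual target distance, which weights each factor by its variance, can be improved by using equal weights. We ask which distance is best for nearest neighbor classification when the label may depend arbitrarily on the latent variable. Under Gaussian view noise, the answer is to weight each factor by the $2/3$ power of its between-view correlation. With $K\ge4$ factors and a large number $s$ of labels, $k$-nearest neighbor classification with this Mahalanobis distance has worst-case excess risk of order $s^{-3/(K+6)}$, faster than the rate $s^{-2/(K+4)}$ of the classical bias analysis. No distance learned without labels, linear or not, does better by more than a constant factor. For Gaussian latent variables, we determine the minimax risk of all label-blind weighted votes, up to constants, for every sample size and every spectrum. We also quantify the cost of any other weighting of the factors, and show that order $s^{3/(K+6)}$ unlabeled samples suffice to learn the optimal distance.

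## 1 Introduction

### 1.1 Self-Supervised Metric Learning and the Choice of Distance

Multi-view data record several noisy views of each sample. They reveal which differences between data points are due to the view and which are due to the sample, so a distance can be learned from them without labels. Wang (2021) studied this approach in the factor model
$$
X_{i,l}=BZ_i+\epsilon_{i,l},\qquad l=1,\ldots,n,\quad i=1,\ldots,m,
$$
where the label depends on the views only through $Z_i\in\mathbb R^K$. Write $BB^T=\sum_j\lambda_ju_ju_j^T$. The target $D^*$ of metric learning gives weight $\lambda_j$ to the direction $u_j$. Since a strong factor need not be a useful one, Wang proposed the distance $D^{**}$ with equal weights. Both distances give $k$-nearest neighbor ($k$-NN) classification a rate that depends on $K$ instead of the ambient dimension.

These are two choices among many. How far should the weights be moderated? Could a nonlinear distance, such as one computed by a neural network, beat all of them? And what can $k$-NN achieve if nothing is assumed about the relation between the label and the latent variable?

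### 1.2 Nearest Neighbor Classification and Optimal Distances

Optimal metrics for nearest neighbor rules have mostly been studied for a given label, using the class densities (Fukunaga and Flick, 1984; Noh et al., 2010). Among methods that need only similar and dissimilar pairs, relevant component analysis whitens the view noise (Bar-Hillel et al., 2005), and KISSME uses a Gaussian likelihood ratio for the difference of a pair (Köstinger et al., 2012). A worst case over downstream tasks was considered by Balestriero and LeCun (2025) and Nicollier et al. (2026). They optimize the distribution of an embedding for the squared bias of regression, which is a different problem from choosing a distance for classification error.

The known rates for $k$-NN also leave our questions open. For a fixed task with a regular decision boundary, the rate is $s^{-4/(K+4)}$ (Hall et al., 2008; Samworth, 2012; see Cannings et al., 2020, for the effect of tails). Without a margin condition, the standard bounds control the excess risk by the regression error (Chaudhuri and Dasgupta, 2014). This gives $s^{-1/(K+2)}$ in the Lipschitz case of Wang (2021). The same argument stops at $s^{-2/(K+4)}$ however smooth the regression function is (Okuno and Shimodaira, 2020, Theorem 1).

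### 1.3 A Worst-Case Label Perspective

We judge a distance by the largest excess risk of $k$-NN over all labels allowed by the model. Suppose for this overview that the noise is $N(0,\sigma^2I)$. Two views then have correlation $\rho_j=\lambda_j/(\lambda_j+\sigma^2)$ along $u_j$. We show that the optimal distance is
$$
D^\dagger(x,x')\propto\sum_{j=1}^K\rho_j^{2/3}\,\big(u_j^T(x-x')\big)^2 .
$$
More precisely, for $K\geq4$ and large $s$, the distance with weights $w=(w_1,\ldots,w_K)$ has worst-case excess risk of order
$$
\big(V\,\Gamma(w)/s\big)^{3/(K+6)} .
$$
Here $V$ depends only on the model, and $\Gamma(w)\ge1$ is the factor by which the weights inflate the number of labels needed. Table 1 gives its order for several distances.

| Distance | Weight $w_j$ | $\Gamma(w)$ if all $\lambda_j\le\sigma^2$ | $\Gamma(w)$ if all $\lambda_j\ge\sigma^2$ |
|---|---|---|---|
| $D^*$ | $\lambda_j$ | $\prod_j(\lambda_j/\lambda_K)^{1/6}$ | $\prod_j(\lambda_j/\lambda_K)^{1/2}$ |
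| $D^{**}$ | $1$ | $\prod_j(\lambda_1/\lambda_j)^{1/3}$ | $1$ |
| KISSME | $\rho_j$ | $\prod_j(\lambda_j/\lambda_K)^{1/6}$ | $1$ |
| $D^\dagger$ | $\rho_j^{2/3}$ | $1$ | $1$ |

*Table 1: Relative number of labels needed by $k$-NN, up to constants depending on $K$.*

Equal weights are thus optimal when every factor is at least as strong as the noise. With weaker factors they can be arbitrarily wasteful, and even worse than the weights of $D^*$. Our lower bound applies to every distance, so nonlinear metric learning cannot improve the order attained by $D^\dagger$.

Section 2 describes the model. Section 3 finds the limit for all distances, and Section 4 treats $k$-NN with Mahalanobis distances. Section 5 estimates $D^\dagger$ from unlabeled data. The proofs are in the Supplementary Material.

## 2 A Model for Multi-View Data

Let $X=BZ+\epsilon\in\mathbb R^d$ be a single view and $Y\in\{-1,1\}$ its label.

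**Assumption 1.**

(a) $B$ has rank $K$. The noise vectors of different views are independent of each other and of $(Z,Y)$, with law $N(0,\Sigma)$ for a positive definite $\Sigma$.

(b) $\mathbb EZ=0$, ${\rm Var}(Z)=I_K$, and $\mathbb Ee^{\langle b,Z\rangle}\le e^{\tau^2\|b\|^2/2}$ for all $b$, where $\tau\ge1$ is fixed.

Let $\mathcal F$ be the class of all laws of $(Z,Y)$ satisfying (b), and let $\mathcal F_0$ be the subclass with $Z\sim N(0,I_K)$. In both classes, $g(z)=\mathbb E(Y|Z=z)$ is an arbitrary measurable function with values in $[-1,1]$. We impose no smoothness or margin condition. The noise inside the factor space may be correlated with the noise outside it.

Write
$$
\Sigma^{-1/2}BB^T\Sigma^{-1/2}=\sum_{j=1}^K\theta_ju_ju_j^T,\qquad \theta_1\ge\ldots\ge\theta_K>0,
$$
with orthonormal $u_j$. If $\Sigma=\sigma^2I$, then $\theta_j=\lambda_j/\sigma^2$. After a rotation of $Z$, which preserves both classes,
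$$
\zeta_j:=u_j^T\Sigma^{-1/2}X=\sqrt{\theta_j}\,Z_j+N(0,1),\qquad j=1,\ldots,K,
$$
with independent noise terms. The remaining coordinates of $\Sigma^{-1/2}X$ are independent of $(\zeta,Z,Y)$. Hence $h=\mathbb E(Y|X)$ depends only on $\zeta$. We also use
$$
\xi_j=\frac{\zeta_j}{\sqrt{1+\theta_j}},\qquad \rho_j=\frac{\theta_j}{1+\theta_j},\qquad v_j=\theta_j^{1/3}(1+\theta_j)^{1/6},\qquad V=\prod_{j=1}^Kv_j .
$$

The downstream data $(X_1,Y_1),\ldots,(X_s,Y_s)$ are independent copies of $(X,Y)$ and are independent of the unlabeled data. The excess risk of a classifier $\hat f$ over the Bayes rule is
$$
r=\mathbb E\big[\,|h(X)|\,\mathbf I(\hat f(X)\ne{\rm sign}\,h(X))\big].
$$
The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $K$ and $\tau$. In particular, they do not depend on $d$, $B$ or $\Sigma$.

## 3 The Limit of Self-Supervised Metric Learning

To cover all distances at once, we use the local averaging rules of Stone (1977). A *label-blind vote* predicts the sign of $\sum_iW_iY_i$, with ties broken arbitrarily, where $W_i\ge0$ and $\sum_iW_i=1$. The weights may depend on the query, on $X_1,\ldots,X_s$, on the unlabeled data, on $B$ and $\Sigma$, and on independent randomness. They may not depend on the labels. This includes weighted and unweighted $k$-NN with any self-supervised distance, even when $k$ varies with the query.

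**Theorem 1.** *Suppose Assumption 1 holds, and put*
$$
\delta_s=\max_{0\le J\le K}\Big(\frac{v_1\cdots v_J}{s}\Big)^{3/(J+6)},
$$
*where the empty product is $1$. For every $K\ge1$ and $s\ge1$,*
$$
\inf_W\,\sup_{\mathcal F_0}\,r(W)\asymp\min(1,\delta_s),
$$
*where the infimum is over label-blind votes. If $\xi$ and $\xi^{(i)}$ are the coordinates of the query and of $X_i$, this order is attained by*
$$
W_i\propto\exp\Big(\frac{\|\xi^{(i)}\|^2}{2}-\sum_{j=1}^K\frac{(\xi_j^{(i)}-\xi_j)^2}{2b_j^2}\Big),\qquad b_j=\frac12\min\Big(1,\frac{\delta_s^{1/3}}{v_j}\Big).\tag{1}
$$

The maximizing $J$ is the effective dimension of the problem. It equals $K$ for large $s$, and the sum in (1) is then proportional to
$$
D^\dagger(x,x')=\sum_jv_j^2(\xi_j-\xi_j')^2=\sum_j\rho_j^{2/3}(\zeta_j-\zeta_j')^2 .
$$
The first term in (1) divides the kernel by the design density, a standard device in kernel regression (Jones et al., 1994).

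The exponents can be understood informally as follows. Averaging over a window of width $b$ changes $h$ by order $b^2$, but this costs nothing unless the sign changes. Along a weak factor, the most damaging label has $h$ close to a multiple of $\theta_j(\xi_j^2-cb^2)$. Averaging erases its negative part, which has depth of order $\theta_jb^2$ and width of order $b$. The loss is therefore $\theta_jb^3$. Equal losses across the factors require $b_j\propto\theta_j^{-1/3}$, that is, weights $b_j^{-2}\propto\theta_j^{2/3}$. Lemma 1 is the inequality behind the fact that no label is worse.

## 4 Mahalanobis Distances in $k$-Nearest Neighbor Classification

We now turn to ordinary $k$-NN and allow a non-Gaussian latent variable. For positive weights $w$, let
$$
D_w(x,x')=\sum_{j=1}^Kw_j(\zeta_j-\zeta'_j)^2,\qquad \mu_j=\frac{w_j}{\rho_j^{2/3}},\qquad \Gamma(w)=\prod_{j=1}^K\Big(\frac{\mu_j}{\min_l\mu_l}\Big)^{1/2}.
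$$
Write $r(D,k)$ for the excess risk of $k$-NN with distance $D$.

**Theorem 2.** *Suppose Assumption 1 holds and $K\ge4$. For all $s\ge s_0(B,\Sigma,w,\tau)$, the choice $k=\lceil (s/(V\Gamma(w)))^{6/(K+6)}\rceil$ gives*
$$
\sup_{\mathcal F}r(D_w,k)\lesssim\Big(\frac{V\Gamma(w)}{s}\Big)^{3/(K+6)}.
$$
*Conversely, for the same range of $s$,*
$$
\min_k\,\sup_{\mathcal F_0}r(D_w,k)\gtrsim\Big(\frac{V\Gamma(w)}{s}\Big)^{3/(K+6)}.
$$

Since $\Gamma=1$ for $D^\dagger$, Theorems 1 and 2 give the following conclusion.

**Corollary 1.** *Suppose Assumption 1 holds and $K\ge4$. For all sufficiently large $s$,*
$$
\inf_{D,k}\,\sup_{\mathcal F}r(D,k)\ \asymp\ \min_k\,\sup_{\mathcal F}r(D^\dagger,k)\ \asymp\ (V/s)^{3/(K+6)},
$$
*where the infimum is over all distances chosen without the labels.*

The factor $\Gamma(w)$ stays bounded exactly when all ratios $\mu_j/\mu_l$ do. So $2/3$ is the only power of $\rho_j$ that is optimal for all spectra. For example, let $\Sigma=\sigma^2I$, $\lambda_1=\sigma^2$ and $\lambda_2=\ldots=\lambda_K=\sigma^2/\kappa$. Relative to $D^\dagger$, the distance $D^*$ needs order $\kappa^{1/6}$ times as many labels, and $D^{**}$ needs order $\kappa^{(K-1)/3}$ times as many.

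These results are compatible with the lower bounds of Wang (2021, Theorem 2). Those bounds concern a Hölder class, and their hard instances have no noise along the factors.

## 5 Learning the Optimal Distance from Multi-View Data

The matrix of $D^\dagger$ is
$$
M^\dagger=\Sigma^{-1/2}\big(I-\Sigma^{1/2}(\Sigma+BB^T)^{-1}\Sigma^{1/2}\big)^{2/3}\Sigma^{-1/2}.
$$
It is the geometric mean, with weights $1/3$ and $2/3$, of the whitening matrix $\Sigma^{-1}$ and the KISSME matrix $\Sigma^{-1}-(\Sigma+BB^T)^{-1}$. Two views per sample are enough to estimate it.

**Algorithm 1 (Spectral estimation of $D^\dagger$).**

1. Compute
$$
\hat\Sigma=\frac1{2m}\sum_i(X_{i,1}-X_{i,2})(X_{i,1}-X_{i,2})^T,\qquad \hat R=\frac1{2m}\sum_i\big(X_{i,1}X_{i,2}^T+X_{i,2}X_{i,1}^T\big).
$$
2. Find the leading $K$ eigenpairs $(\hat\theta_j,\hat u_j)$ of $\hat\Sigma^{-1/2}\hat R\hat\Sigma^{-1/2}$.
3. Return the Mahalanobis distance $\hat D$ with matrix
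$$
\hat M=\hat\Sigma^{-1/2}\sum_{j=1}^K\Big(\frac{\hat\theta_j}{1+\hat\theta_j}\Big)^{2/3}\hat u_j\hat u_j^T\,\hat\Sigma^{-1/2}.
$$
If $\hat\Sigma$ is singular or $\hat\theta_K\le0$, return $\hat M=I$.

**Theorem 3.** *Suppose Assumption 1 holds, $K\ge4$ and $k=\lceil(s/V)^{6/(K+6)}\rceil$. There are $s_0$ and $C'$, depending on $B$, $\Sigma$ and $\tau$, such that for all $s\ge s_0$ and $m\ge1$,*
$$
\sup_{\mathcal F}r(\hat D,k)\lesssim (V/s)^{3/(K+6)}+C'/m .
$$

For a fixed model, the optimal order is therefore reached with order $s^{3/(K+6)}$ unlabeled samples.

## 6 Conclusion

In the Gaussian-noise factor model, a single Mahalanobis distance is minimax optimal for $k$-NN among all distances learned without labels. It uses equal weights on strong factors and the $2/3$ power of the variance on weak ones.

Optimality here is up to constants depending on $K$ and $\tau$. Theorem 1 covers every $K$ and $s$, but we have not determined the best distance for unweighted $k$-NN when $K\le3$ or $s$ is small. The lower bounds concern nonnegative weights chosen without labels. Rules with signed weights, such as those of Samworth (2012), and supervised metric learning are outside their scope.

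# Supplementary Material

## S1 Proofs

The positive constants $c,C$ depend only on $K$ and $\tau$, while $c',C'$ may also depend on the model matrices. Their values may change between occurrences. The lemmas are stated and proved in Section S1.4.

### S1.1 Proof of Theorem 1

Under $\mathcal F_0$, the vector $\xi$ has the standard normal density $\varphi$. Given $\xi$, the $Z_j$ are independent with laws $N(\sqrt{\rho_j}\xi_j,1-\rho_j)$. Differentiating this conditional density gives
$$
|\partial^\gamma h(\xi)|\le C\prod_j\theta_j^{\gamma_j/2},\qquad|\gamma|\le4.\tag{S1}
$$
Since the $v_j$ are nonincreasing, the definition of $\delta_s$ is equivalent to
$$
s\delta_s^2=\prod_{j=1}^K\max(1,v_j\delta_s^{-1/3}).\tag{S2}
$$

#### S1.1.1 Upper bound

We may assume $\delta_s\le1$. Let $\varphi_b$ be the density of $N(0,{\rm diag}(b_j^2))$. The vote (1) has the sign of
$$
S(\xi)=\frac1s\sum_iY_i\,\frac{\varphi_b(\xi^{(i)}-\xi)}{\varphi(\xi^{(i)})},
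$$
whose mean is $\bar h=h*\varphi_b$. An error at $\xi$ implies $|h|\le|S-\bar h|+|\bar h-h|$. Therefore
$$
r\le2\,\mathbb E|S-\bar h|+\mathbb E\big[|h|\,\mathbf I(|h|\le2|\bar h-h|)\big].
$$

**Step 1: variance.** Since $b_j\le1/2$, a Gaussian integral gives
$$
{\rm Var}\,S(\xi)\le\frac1s\int\frac{\varphi_b(y-\xi)^2}{\varphi(y)}dy\le\frac{Ce^{4\|\xi\|^2/7}}{s\prod_jb_j}.
$$
By (S2), $s\prod_jb_j=2^{-K}\delta_s^{-2}$. As $\mathbb Ee^{2\|\xi\|^2/7}<\infty$, we obtain $\mathbb E|S-\bar h|\le C\delta_s$.

**Step 2: bias.** We have $b_j\sqrt{\theta_j}\le b_jv_j\le\delta_s^{1/3}$. Taylor's formula and (S1) give
$$
\bar h-h=\frac12\sum_jb_j^2\partial_j^2h+R,\qquad|R|\le C\delta_s^{4/3}.
$$
Thus $|h|\le2|\bar h-h|$ implies that $|h|\le4|R|$, or that $|h|\le2Kb_j^2|\partial_j^2h|$ for some $j$. The first event contributes at most $C\delta_s$. By Lemma 1 with $q=2$, $p=\varphi$ and constant $t$, the $j$th of the other events contributes at most
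$$
Cb_j^3\,\mathbb E\big(|\partial_j^3h|+|\xi_j||\partial_j^2h|\big)\le Cb_j^3(\theta_j^{3/2}+\theta_j)\le Cb_j^3v_j^3\le C\delta_s .
$$

#### S1.1.2 Lower bound

Let $\delta=c_2\min(1,\delta_s)$ with $c_2$ small, and suppose that $\sup_{\mathcal F_0}r(W)\le c_1\delta$. Take $c_1$, $J$, $a_j$ and the box from Lemma 2, and let $N$ be the number of training points in the box.

Given the query, the box has probability at most $\prod_{j\le J}a_j$. By Markov's inequality, with probability at least $1/2$,
$$
N\le2s\prod_{j\le J}a_j.\tag{S3}
$$
So (S3) and the conclusions of Lemma 2 hold together with positive probability. On that event, the Cauchy–Schwarz inequality gives
$$
\frac14\le N\|W\|^2\le288\,s\delta^2\prod_{j\le J}a_j .
$$
For $j\le J$ we have $v_j^3\ge\rho_j\ge\delta$. For $j>J$ we have $\rho_j<\delta\le1/2$, and hence $v_j^3\le2\sqrt2\,\delta$. Using $\delta\le\delta_s$ and (S2), we conclude that
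$$
s\delta^2\ge c\prod_{j=1}^K\max(1,v_j\delta^{-1/3})\ge c\,s\delta_s^2,
$$
where $c$ does not depend on $c_2$. This is false when $c_2^2<c$, so $\sup_{\mathcal F_0}r(W)>c_1\delta$. ∎

### S1.2 Proof of Theorem 2

The distance $D_w$ is the squared Euclidean distance in the coordinates $y_j=\sqrt{w_j}\zeta_j=\sqrt{\mu_j}v_j\xi_j$. Write $\mu_{\min}=\min_j\mu_j$.

#### S1.2.1 Upper bound

Apply Lemma 3 to $y$, with $A={\rm diag}(\sqrt{w_j\theta_j})$ and $\Omega={\rm diag}(w_j)$. Since $\min(\theta_j,1)\le2\rho_j$,
$$
\beta=\max_j\frac{\min(\theta_j,1)}{w_j^{3/2}}\le2\mu_{\min}^{-3/2},\qquad\det(AA^T+\Omega)=V^2\prod_j\mu_j .
$$
Hence $\Psi\le2^{K/3}V\Gamma(w)$. The vectors $y$ and $X$ have the same Bayes risk, so the stated choice of $k$ gives the bound for large $s$.

#### S1.2.2 Lower bound

Let $\delta=c_3(V\Gamma(w)/s)^{3/(K+6)}$. Suppose that for arbitrarily large $s$ there is a $k$ with $\sup_{\mathcal F_0}r(D_w,k)\le c_1\delta$. Lemma 2 then applies with $J=K$. All probabilities below are conditional on $\|\xi\|_\infty\le1$.

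**Step 1: the number of neighbors.** Since $\|W\|=k^{-1/2}$, we have $k\ge(12\delta)^{-2}$. The box contains at least $k/2$ points, so (S3) gives $k\le4s\prod_ja_j$. In particular, $k/s\to0$.

**Step 2: the radius.** Choose $j$ with $\mu_j=\mu_{\min}$, and put $a=C_1\delta^{1/3}\sqrt{\mu_{\min}}$. By Lemma 2, with probability at least $0.9$, at least half of the neighbors lie in the slab $\{y':|y'_j-y_j|\le a\}$.

Let $T$ be the Euclidean distance from $y$ to its $(k+1)$th neighbor. Fix $T_0>0$ so that the density of $y$ varies by at most a factor of two on every ball of radius $T_0$ whose center satisfies $\|\xi\|_\infty\le1$. Since $k/s\to0$, we have $\mathbb P(T>T_0)\to0$.

Given $y$ and $T$, the unordered $k$ neighbors are independent draws from the law restricted to the ball of radius $T$. If $T\le T_0$, each falls in the slab with probability at most $Ca/T$. By Markov's inequality, half of them do so with probability at most $0.1$ when $C_2a<T\le T_0$, for a large enough $C_2=C_2(K)$. Hence $\mathbb P(T\le C_2a)\ge1/2$ for large $s$.

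**Step 3: counting.** The density of $y$ is at most $(V\prod_j\sqrt{\mu_j})^{-1}$. Markov's inequality for the number of points in the ball of radius $C_2a$ now yields
$$
(12\delta)^{-2}\le k\le\frac{Csa^K}{V\prod_j\sqrt{\mu_j}}\le\frac{Cs\,\delta^{K/3}}{V\Gamma(w)} .
$$
This fails when $c_3=c_3(K)$ is small enough. ∎

### S1.3 Proof of Theorem 3

Let $\varepsilon=\|\hat\Sigma-\Sigma\|+\|\hat R-BB^T\|$. Both estimators are unbiased sample means, and the fourth moments of $X$ are bounded over $\mathcal F$. So $\mathbb E\varepsilon^2\le C'/m$. For any fixed $\varepsilon_0>0$, the event $\varepsilon>\varepsilon_0$ thus contributes at most $C'/m$. We condition on the unlabeled data and assume $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ small.

**Step 1: the estimated projection.** The leading $K$ eigenvalues in Algorithm 1 are positive and separated from the others. The contour integral formula for a matrix function shows that $\hat M$ is a smooth function of $(\hat\Sigma,\hat R)$. Hence $\|\hat M-M^\dagger\|\le C'\varepsilon$.

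Let $P$ be the $K\times d$ matrix with rows $\rho_j^{1/3}u_j^T\Sigma^{-1/2}$, so that $P^TP=M^\dagger$. Put $\hat P=(P\hat MP^T)^{-1/2}P\hat M$. Then $\|\hat P-P\|\le C'\varepsilon$, and $\hat P^T\hat P=\hat M$ because $\hat M$ has rank $K$.

Apply Lemma 3 to $\hat PX$, with $A=\hat PB$ and $\Omega=\hat P\Sigma\hat P^T$. By continuity, $\Psi\le CV$. For large $s$, the excess risk over the Bayes rule based on $\hat PX$ is therefore at most $C(V/s)^{3/(K+6)}$.

**Step 2: the loss of information.** Put
$$
H=(\hat PB)^{-1}\hat P,\qquad H_0=(PB)^{-1}P=(B^T\Sigma^{-1}B)^{-1}B^T\Sigma^{-1}.
$$
Then $HX=Z+H\epsilon$ has the same Bayes risk as $\hat PX$, and $H_0X=Z+H_0\epsilon$ has the same Bayes risk as $X$. Since $(H-H_0)B=0$, we have $(H-H_0)\Sigma H_0^T=0$. It follows that
$$
H\Sigma H^T-H_0\Sigma H_0^T=(H-H_0)\Sigma(H-H_0)^T,
$$
which has norm at most $C'\varepsilon^2$. By Pinsker's inequality, the Gaussian laws of $H\epsilon$ and $H_0\epsilon$ differ by at most $C'\varepsilon^2$ in total variation. The same bound holds for the laws of $(HX,Y)$ and $(H_0X,Y)$, and hence for their Bayes risks. Taking expectations finishes the proof. ∎

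### S1.4 Lemmas

The first lemma combines the classical one-dimensional sublevel set estimate (see Carbery et al., 1999), which we reprove, with Banach's indicatrix formula. That formula states that $\int|G'|=\int\#\{x:G(x)=u\}\,du$ for a compactly supported Lipschitz function $G$ on $\mathbb R$.

**Lemma 1.** *Let $q\in\{1,2\}$ and $h\in C^{q+1}(\mathbb R^K)$. Let $p$ be a positive $C^1$ function tending to zero at infinity, and let $t=t_0p^{-\gamma}$ with $t_0>0$ and $0\le\gamma\le1$. Then, for an absolute constant $C$ and every $j$,*
$$
\int|h|\,\mathbf I\big(|h|\le t^q|\partial_j^qh|\big)\,p\ \le\ C\int t^{q+1}\big(|\partial_j^{q+1}h|+|\partial_j^qh|\,|\partial_j\log p|\big)\,p .
$$

*Proof.* By Fubini's theorem, it suffices to treat $K=1$. Let $G$ be compactly supported and Lipschitz with $0\le G\le|h^{(q)}|$. For $b>0$, put $E=\{|h|\le b^qG\}$. We first show that
$$
\int_EG\le12\,b\int|G'|.\tag{S4}
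$$
Let $I$ be a component of $\{G>u\}$, and let $\ell$ be the measure of $I\cap\{|h|\le2b^qu\}$.

If $q=1$, then $h$ is monotone on $I$ with $|h'|>u$, so $\ell\le4b$. If $q=2$, then for every $0<\ell'<\ell$ the set contains three points with consecutive gaps at least $\ell'/2$. The second divided difference of $h$ at these points has absolute value at least $u/2$ and at most $16b^2u/\ell'^2$. In both cases, $\ell\le6b$.

The components have distinct left endpoints, at which $G=u$. Therefore
$$
\int_EG=2\int_0^\infty\big|E\cap\{u<G\le2u\}\big|\,du\le12\,b\int_0^\infty\#\{G=u\}\,du,
$$
which proves (S4).

Now let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz, equal to one on $[0,1]$ and zero outside $[-1,2]$. For $l\in\mathbb Z$, put $G_l=|h^{(q)}|\chi(\log p-l)$ and $b_l=t_0e^{-\gamma l}$. On $\{l\le\log p<l+1\}$ we have $G_l=|h^{(q)}|$ and $t\le b_l$. By (S4), this set contributes to the left side of the lemma at most
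$$
12\,e^{l+1}b_l^{q+1}\int|G_l'|\le C\int_{\{l-1\le\log p\le l+2\}}t^{q+1}\big(|h^{(q+1)}|+|h^{(q)}||(\log p)'|\big)\,p .
$$
Each point lies in at most four of these domains, so summing over $l$ proves the lemma. ∎

**Lemma 2.** *Let $C_1=\sqrt{84K}$, $0<\delta\le C_1^{-3}$, $J=\#\{j:\rho_j\ge\delta\}$ and $a_j=C_1\delta^{1/3}/v_j$. There is $c_1=c_1(K)>0$ with the following property. If a label-blind vote satisfies $\sup_{\mathcal F_0}r(W)\le c_1\delta$, then, conditionally on $\|\xi\|_\infty\le1$, with probability at least $0.9$:*

*(i) $\|W\|<12\delta$;*

*(ii) the training points in the box $\{\xi':|\xi'_j-\xi_j|\le a_j\text{ for all }j\le J\}$ have total weight at least $1/2$.*

*Proof.* The joint law of the inputs and $W$ is the same throughout $\mathcal F_0$. Given these variables, the $Y_i$ are independent with means $h(\xi^{(i)})$.

**Step 1: a constant label.** Take $g\equiv-\delta$. By Lemma 4, the vote is positive with conditional probability at least $1/100$ whenever $\|W\|\ge12\delta$. Thus $\mathbb P(\|W\|\ge12\delta)\le100c_1$.

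**Step 2: labels with thin negative regions.** Fix $j\le J$. Put $\alpha=(\delta\sqrt{\rho_j})^{1/3}$ and $\ell=\min(1,\sqrt{\theta_j})$, so that $\alpha\le\sqrt{\rho_j}\le\ell\le\sqrt{2\rho_j}$. Draw $u$ and $\phi$ independently and uniformly from $[0,1]$ and $[-\pi\ell,\pi\ell]$, and let
$$
g(z)=\tfrac18\Big(1-\alpha^2-e^{u^2/2}\cos\big(u\sqrt{1+\theta_j}\,z_j-\phi\big)\Big).
$$
Then $|g|\le1/2$, and the conditional law of $Z_j$ gives
$$
8h(\xi)=2\sin^2(\psi/2)-\alpha^2,\qquad\psi=u\sqrt{\theta_j}\,\xi_j-\phi .
$$
Let $\mathcal A$ be the event that $\psi$ lies within $\alpha$ of $2\pi\mathbb Z$. For every $u$ and $|\xi_j|\le1$, its probability over $\phi$ is at least $\alpha/(\pi\ell)$. This follows from periodicity if $\ell=1$, and from $|u\sqrt{\theta_j}\xi_j|+\alpha\le2\ell$ otherwise. On $\mathcal A$ we have $h(\xi)\le-\alpha^2/16$.

Write $\Delta_i=\sqrt{\theta_j}(\xi^{(i)}_j-\xi_j)$ and
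$$
F(u)=\sum_iW_i\sin^2(u\Delta_i/2),\qquad Q_j=\sum_iW_i\min(1,\Delta_i^2).
$$
The inequality $\sin^2x\le2\sin^2(x+y)+2\sin^2y$ shows that on $\mathcal A$,
$$
8\sum_iW_ih(\xi^{(i)})\ge F(u)-\tfrac32\alpha^2 .
$$
We have $0\le F\le Q_j$. Also $\int_0^1F\ge Q_j/14$, because $\frac12(1-\frac{\sin x}{x})\ge\min(1,x^2)/14$. Hence $F(u)\ge Q_j/28$ with probability at least $1/28$ over $u$.

If this happens, $\mathcal A$ occurs and $Q_j\ge42\alpha^2$, then the vote has nonnegative mean. By Lemma 4, it is then wrong with probability at least $1/100$. Averaging the risk over $(u,\phi)$ gives
$$
c_1\delta\ge\frac{\alpha^2}{16}\cdot\frac{\alpha}{\pi\ell}\cdot\frac1{2800}\,\mathbb P\big(Q_j\ge42\alpha^2,\ \|\xi\|_\infty\le1\big).
$$
Since $\alpha^3/\ell\ge\delta/\sqrt2$, the last probability is at most $Cc_1$.

**Step 3: the box.** We have $\sqrt{\theta_j}\,a_j=C_1\alpha\le1$. So if $Q_j<42\alpha^2$, the points with $|\xi^{(i)}_j-\xi_j|>a_j$ have total weight at most $42/C_1^2=1/(2K)$. A union bound over Step 1 and $j\le J$ proves the lemma for small $c_1$. ∎

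**Lemma 3.** *Let $K\ge4$ and $X=AZ+e\in\mathbb R^K$, where the law of $(Z,Y)$ is in $\mathcal F$ and $e\sim N(0,\Omega)$ is independent of $(Z,Y)$. Put*
$$
\beta=\max_j\Big[\min\big\{(\Omega^{-1}AA^T\Omega^{-1})_{jj},(\Omega^{-1})_{jj}\big\}(\Omega^{-1})_{jj}^{1/2}\Big],\qquad\Psi=\beta^{K/3}\det(AA^T+\Omega)^{1/2}.
$$
*As $\nu=k/s\to0$, the excess risk of Euclidean $k$-NN is at most*
$$
Ck^{-1/2}+C(\Psi\nu)^{3/K}+o(\nu^{3/K}).
$$
*The last term is uniform over $\mathcal F$ and over compact sets of pairs $(A,\Omega)$ with $\Omega$ positive definite.*

*Proof.* Let $p$ be the density of $X$, let $h(x)=\mathbb E(Y|X=x)$, and let $\Sigma_0=AA^T+\Omega$.

**Step 1: moment bounds.** The vector $\Sigma_0^{-1/2}X$ is sub-Gaussian with parameter $\tau$. By Hölder's inequality, its density $p_1$ satisfies
$$
\int p_1^{1/8}\le\Big(\int p_1(1+\|x\|)^{7(K+1)}\Big)^{1/8}\Big(\int(1+\|x\|)^{-K-1}\Big)^{7/8}\le C.
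$$
Therefore
$$
\mathbb E\,p(X)^{-7/8}\le C(\det\Sigma_0)^{7/16}.\tag{S5}
$$

The conditional laws of $Z$ given $X=x$ form an exponential family in $x$ with statistic $S=\Omega^{-1}AZ$. Write $\mathbb E_x$ for the conditional expectation and $\tilde S=S_j-\mathbb E_xS_j$. Differentiation gives
$$
\partial_j^2h=\mathbb E_x[(g-h)\tilde S^2],\qquad\partial_j^3h=\mathbb E_x[(g-h)\tilde S^3]-3\,\mathbb E_x[(g-h)\tilde S]\,\mathbb E_x\tilde S^2 .
$$
Thus $|\partial_j^qh|\le8\,\mathbb E_x|\tilde S|^q$ for $q=2,3$.

Put $e'=\Omega^{-1}e$. Then $\partial_j\log p=-\mathbb E_xe_j'$. Since $S+e'=\Omega^{-1}X$, we also have $\tilde S=-(e_j'-\mathbb E_xe_j')$. It follows that $\|\tilde S\|_{L^{21}}\le2\min(\|S_j\|_{L^{21}},\|e_j'\|_{L^{21}})$. Sub-Gaussian moment bounds and Hölder's inequality now give
$$
\|F_j(X)\|_{L^7}\le C\beta,\qquad F_j=|\partial_j^3h|+|\partial_j^2h||\partial_j\log p|.\tag{S6}
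$$

We also need pointwise bounds. Jensen's inequality and the tail of $Z$ give $c'e^{-C'\|x\|^2}\le p(x)\le C'e^{-c'\|x\|^2}$. Bayes' formula then yields
$$
\mathbb P(\|Z\|>u\,|\,X=x)\le C'e^{C'\|x\|^2-cu^2}.
$$
So the conditional moments of $Z$ grow at most polynomially in $\|x\|$. The same holds for the derivatives of $h$ and $\log p$ of orders one to four. These bounds have the uniformity claimed in the lemma.

**Step 2: the neighborhoods.** Let $\mathcal G=\{p\ge\nu^{7/8}\}$. By (S5) and $K\ge4$,
$$
\mathbb P(X\notin\mathcal G)\le C'\nu^{49/64}=o(\nu^{3/K}).
$$
Let $\omega_K$ be the volume of the unit ball and $t(x)=(4\nu/(\omega_Kp(x)))^{1/K}$. On $\mathcal G$ we have $t\le C\nu^{1/(8K)}$ and $\|x\|^2\le C'\log(1/\nu)$. Below, $\Lambda$ denotes a factor of the form $C'\log^{C}(1/\nu)$.

Fix $x\in\mathcal G$. On the ball of radius $t(x)$ about $x$, the derivatives from Step 1 are bounded by $\Lambda$. For small $\nu$, it follows that $p/p(x)\in[1/2,2]$ on this ball, so the ball has probability at least $2\nu$. By Chernoff's bound, the distance $T$ to the $(k+1)$th neighbor exceeds $t(x)$ with probability at most $e^{-k/4}$.

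Let $h_u(x)=\mathbb E(Y\mid\|X-x\|\le u)$. Expand $y\mapsto(h(x+y)-h(x))p(x+y)/p(x)$ to third order and average over $\|y\|\le u$. The odd terms vanish, and the Laplacian at zero is $\sum_j(\partial_j^2h+2\,\partial_jh\,\partial_j\log p)$. Hence, for $u\le t=t(x)$,
$$
|h_u-h|\le R:=t^2\sum_j|\partial_j^2h|+\Lambda t^2\sum_j|\partial_jh|+\Lambda t^4 .
$$
Given $T$, the labels of the unordered $k$ neighbors are independent with mean $h_T(x)$. By Hoeffding's inequality, the expected loss at $x$ is at most
$$
e^{-k/4}+|h|e^{-kh^2/8}+|h|\,\mathbf I(|h|\le2R)\le Ck^{-1/2}+|h|\,\mathbf I(|h|\le2R).
$$

**Step 3: the sign changes.** If $|h|\le2R$, then for some $j$ at least one of the following holds:
$$
|h|\le6Kt^2|\partial_j^2h|,\qquad|h|\le\Lambda t^2|\partial_jh|,\qquad|h|\le\Lambda t^4 .
$$
For the first event, use Lemma 1 with $q=2$ and $\gamma=1/K$. Since $24/(7K)+1/7\le1$, Hölder's inequality, (S5) and (S6) bound its contribution by
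$$
C\,\mathbb E[t^3F_j]\le C\nu^{3/K}\big(\mathbb Ep^{-7/8}\big)^{24/(7K)}\|F_j\|_{L^7}\le C(\Psi\nu)^{3/K}.
$$
For the second, note that $\Lambda t^2\le\varepsilon_\nu t^{3/2}$ on $\mathcal G$, for constants $\varepsilon_\nu\to0$. Apply Lemma 1 with $q=1$ and the function $\varepsilon_\nu t^{3/2}$, for which $\gamma=3/(2K)$. The same use of Hölder's inequality bounds this contribution by
$$
C\varepsilon_\nu^2\,\mathbb E\big[t^3(|\partial_j^2h|+|\partial_jh||\partial_j\log p|)\big]=o(\nu^{3/K}).
$$
The third event contributes at most $\Lambda(\sup_{\mathcal G}t)\,\mathbb Et^3=o(\nu^{3/K})$. ∎

**Lemma 4.** *Let $Y_1,\ldots,Y_s\in\{-1,1\}$ be independent with $|\mathbb EY_i|\le1/2$, and let $W\ne0$ be fixed. Then $S=\sum_iW_i(Y_i-\mathbb EY_i)$ satisfies $\mathbb P(S>\|W\|/12)\ge1/100$.*

*Proof.* Let $\sigma_S^2=\mathbb ES^2\ge\frac34\|W\|^2$. Then
$$
\mathbb ES^4\le3\sigma_S^4+\tfrac94\|W\|^2\sigma_S^2\le6\sigma_S^4 .
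$$
By Hölder's inequality, $\mathbb ES_+=\mathbb E|S|/2\ge\sigma_S/(2\sqrt6)\ge\sigma_S/5$. The Paley–Zygmund inequality for $S_+$ gives $\mathbb P(S>\sigma_S/10)\ge1/100$. Finally, $\sigma_S/10\ge\|W\|/12$. ∎
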